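# Graph Attention Diffusion with Long and Short Memory: A Robustness Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine when memory makes nonlinear graph attention diffusion robust at large depth. Graph neural fractional-order differential equation (FDE) models resist attacks better in experiments than ordinary differential equation (ODE) models, but the existing analysis compares upper bounds that grow exponentially with depth. We study continuous-time softmax attention diffusion with bounded features, fixed Lipschitz scores and a completely monotone, nonintegrable kernel, under feature, edge and injection attacks. The *excess damage* at a given depth is the largest amount by which the output change exceeds a fixed multiple of the bound for linear diffusion. For every Caputo order $\beta<1$, we bound its integral over logarithmic effective depth by $O(1/(1-\beta))$, uniformly over all weighted undirected graphs and inputs. For every nonzero dot-product attention on a full-dimensional feature set in dimension at least two, this rate is sharp as $\beta\to1$, and the integral can be infinite at $\beta=1$. For the same attentions, a single multiple makes the excess damage vanish at large depth on all graphs if and only if the kernel has long memory. We also give an explicit attention and unweighted graphs on which, under short memory, an arbitrarily small change to one node causes permanent damage of order one.

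## 1 Introduction

Graph neural networks (GNNs) compute node representations by passing messages along edges. The same edges spread the effect of an attack, so a few altered features, edges or injected nodes can change many predictions (Zügner et al. 2018; Zou et al. 2021). One response is to seek architectures whose dynamics limit this damage.

Continuous-depth GNNs are natural candidates. GRAND (Chamberlain et al. 2021) evolves the node features by
$$\frac{d X(t)}{dt}=\big(A(X(t))-I\big)X(t),\tag{1}$$
where $A(X)$ is a softmax attention matrix. The FROND framework (Kang et al. 2024b) substitutes a Caputo derivative, which depends on the whole past. This gives the F-GRAND model
$$D_t^\beta X(t)=\big(A(X(t))-I\big)X(t),\qquad 0<\beta\le1.\tag{2}$$

Kang et al. (2024a) observed that fractional models withstand attacks better than their ODE counterparts, and attributed this to long memory. They bound the amplification of a perturbation at depth $T$ by a multiple of $E_\beta(\mathrm{Lip}\cdot T^\beta)$, where $E_\beta$ is the Mittag-Leffler function and $\mathrm{Lip}$ is the Lipschitz constant of the vector field. They prove that this bound increases with $\beta$ away from zero when $\mathrm{Lip}<1$ and $T$ is large. However, the bound grows exponentially in $T$ at every order. It leaves open whether the FDE is robust, whether the ODE is vulnerable, and whether memory accounts for the difference.

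We answer these questions for the nonlinear models (1) and (2). Attention differs from linear diffusion by a term that is quadratic in local feature differences, and an attacker can steer this term. The ODE integrates it with constant weight, so its effect can be permanent. The FDE integrates it with a weight proportional to $(T-t)^{\beta-1}$, while the input keeps weight one. The difficulty is to turn this observation into a bound for all graphs, since a graph may mix on arbitrarily many time scales and attention need be neither weak nor symmetric.

This paper makes three contributions.

- We prove a node-wise perturbation bound whose constant is independent of the graph, the feature dimension, the depth and the kernel. For $\beta<1$, it bounds the excess damage integrated over all logarithmic depths by an explicit, strictly increasing function of $\beta$.
- For every nonzero dot-product attention on a full-dimensional feature set in dimension at least two, we prove that long memory is necessary and sufficient for robustness at large depth over all weighted graphs. The worst integrated excess damage has exact order $1/(1-\beta)$ as $\beta\to1$.
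- We construct a one-node attack that causes permanent damage of order one under short memory. The same example shows that no kernel can give a graph-independent Lipschitz bound at every depth for that attention.

## 2 Related Work

### 2.1 Graph Neural ODE and FDE Models

Song et al. (2022) relate the robustness of graph neural diffusion to the stability of linear heat semigroups, and leave the general quasilinear equation for future work. Zhao et al. (2023) study robustness through Hamiltonian flows. For linear fractional diffusion, Kang et al. (2024b) prove algebraic convergence, and Deniskin and Estrada (2026) analyze its representation as a mixture of heat semigroups. Zhao et al. (2024) introduce distributed-order models. Wu et al. (2023) prove oversmoothing for nonlinear attention networks. The closest work is Kang et al. (2024a), whose perturbation bounds come from Diethelm (2010, Theorems 6.20 and 6.21).

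### 2.2 Adversarial Attacks and Certificates on Graphs

Modification attacks alter features or edges (Zügner et al. 2018), and injection attacks add nodes (Zou et al. 2021). Bojchevski and Günnemann (2019) certify models with linear PageRank propagation. Lipschitz constants of attention layers are studied by Kim et al. (2021) and Castin et al. (2024), and structural stability bounds for graph attention networks by Gany et al. (2026). Multiplying layer-wise constants generally gives exponential growth in depth. We instead compare the whole nonlinear trajectory with a linear one.

Several classical ideas enter the proofs. Positivity of Volterra resolvents is used as in Clément and Nohel (1981). Exponential Lyapunov functions are a standard tool for systems with quadratic gradient terms (Bensoussan and Frehse 2002; Xing and Žitković 2018). Recovering parallel transport from midpoints is the idea behind Schild's ladder (Misner et al. 1973), and obtaining a metric from bounded holonomy follows Szabó (1981).

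## 3 Preliminaries

### 3.1 Notation

A graph $\mathcal G=(\mathcal V,W)$ is finite, with symmetric nonnegative weights and degrees $D_i=\sum_jW_{ij}>0$. Self-loops are allowed, and the graph need not be connected. Put $P_{ij}=W_{ij}/D_i$ and $\pi_i=D_i/\sum_jD_j$. For features $X=(x_i)_{i\in\mathcal V}$ in $\mathbb R^d$, write
$$\|X\|=\sum_i\pi_i|x_i|,\qquad \bar x=\sum_i\pi_ix_i,\qquad V_i(X)=\sum_jP_{ij}|x_j-(PX)_i|^2 .$$
Here $|\cdot|$ is the Euclidean norm. Convolution in time on $[0,\infty)$ is denoted by $*$.

### 3.2 Graph Attention Diffusion

All input features, clean or attacked, lie in a compact convex set $\Omega\subset\mathbb R^d$. We rescale it to have diameter at most one. The score $\sigma:\Omega\times\Omega\to\mathbb R$ is Lipschitz, and $\kappa>0$ is a Lipschitz constant in its second argument. Attention is defined by
$$A(X)_{ij}=\frac{W_{ij}e^{\sigma(x_i,x_j)}}{\sum_kW_{ik}e^{\sigma(x_i,x_k)}},\qquad \mathcal A(X)=A(X)X .$$
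Dot-product attention is the case $\sigma(x,y)=x^\top My$, where $M$ is the scaled product of the key and query matrices.

### 3.3 Fractional-Order and General Memory Kernels

A *kernel* is a completely monotone function $\ell$ on $(0,\infty)$ with $\int_0^1\ell<\infty$ and $\int_0^\infty\ell=\infty$. We study
$$X=X_0+\ell*\big(\mathcal A(X)-X\big).\tag{3}$$
This equation has a unique continuous solution with features in $\Omega$ (Appendix A). The choice $\ell(t)=t^{\beta-1}/\Gamma(\beta)$ gives (2), and $\ell\equiv1$ gives (1).

The *effective depth* is $\tau(T)=\int_0^T\ell$, the mean number of hops made by linear diffusion up to time $T$. At order $\beta$ it equals $T^\beta/\Gamma(1+\beta)$.

**Definition 1.** Let $\ell_\infty=\lim_{t\to\infty}\ell(t)$. The kernel has *long memory* if $\ell_\infty=0$ and *short memory* if $\ell_\infty>0$.

The names refer to the differential form $\nu*X'=\mathcal A(X)-X$, where $\nu*\ell=1$. The total weight that $\nu$ assigns to the past is $1/\ell_\infty$. All Caputo orders $\beta<1$ have long memory, as do distributed orders on $(0,1]$ with some mass below one. The ODE and exponentially tempered Caputo derivatives have short memory.

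## 4 Methodology

This section states four theorems, which are proved in the supplementary material.

- Theorem 1 bounds the effect of an attack using only linear diffusion on the clean graph.
- Theorem 2 deduces robustness under long memory.
- Theorem 3 proves the converse for dot-product attention.
- Theorem 4 identifies how robustness is lost as $\beta\to1$.

### 4.1 Attack Framework

An *attack* replaces the graph by a graph on $\tilde{\mathcal V}\supseteq\mathcal V$ and supplies arbitrary input features in $\Omega$. The score $\sigma$ stays fixed. For $i\in\mathcal V$, put
$$\varepsilon_i=|\tilde x_i(0)-x_i(0)|,\qquad \eta_i=\sum_{j\in\tilde{\mathcal V}}|\tilde P_{ij}-P_{ij}|,$$
where $P_{ij}=0$ for injected nodes $j$. The budgets are $\varepsilon=\sum_i\pi_i\varepsilon_i$ and $\eta=\sum_i\pi_i\eta_i$. The *damage* $\|\tilde X(T)-X(T)\|$ is measured on the original nodes with the original weights $\pi$.

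For linear diffusion, meaning $\sigma=0$, the damage is at most $\varepsilon+\eta\tau(T)$. We use this as the benchmark.

**Definition 2.** For a clean graph and input, the *excess damage* with allowance $L$ is
$$\Delta_L(T)=\sup_{\text{attacks}}\Big\{\|\tilde X(T)-X(T)\|-L\big(\varepsilon+\eta\tau(T)\big)\Big\}\ \ge0 .$$
At order $\beta$, the *total excess damage* is
$$\mathfrak D_L(\beta)=\sup_{\mathcal G,X_0}\int_0^\infty\Delta_L(T)\,d\log\tau(T).$$

The attacker knows the model and may choose a different attack at each depth. The measure $d\log\tau$ compares different orders at equal effective depth, so a model gains nothing merely by diffusing more slowly.

### 4.2 Robustness under Long Memory

Let $Y=X_0+\ell*(PY-Y)$ be linear diffusion of the clean input on the clean graph. Write $\mathcal Sv+\mathcal Rg$ for the solution of the linear equation
$$u=v+\ell*(Pu-u+g)\tag{4}$$
with initial value $v$ and source $g$. Set
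$$C=33\exp\big(5\kappa+8(e^\kappa-1)\big),\qquad \Phi=\ell*\sum_i\pi_iV_i(Y).$$

**Theorem 1.** *For every kernel, graph, input and attack, every $i\in\mathcal V$ and every $T\ge0$,*
$$|\tilde x_i(T)-y_i(T)|\le\Big[\mathcal S\big(\boldsymbol\varepsilon+C\boldsymbol\varepsilon^2\big)+C\,\mathcal R\big(\boldsymbol\eta+V(Y)\big)\Big]_i(T),\tag{5}$$
*where $\boldsymbol\varepsilon=(\varepsilon_i)$, $\boldsymbol\varepsilon^2=(\varepsilon_i^2)$ and $\boldsymbol\eta=(\eta_i)$. Consequently,*
$$\|\tilde X(T)-X(T)\|\le\varepsilon+C\Big(\sum_i\pi_i\varepsilon_i^2+\eta\tau(T)+2\Phi(T)\Big),\tag{6}$$
*and $\Delta_L\le2C\Phi$ whenever $L\ge1+C$.*

**Theorem 2.** *Let $L\ge1+C$.*

*(a) If $\ell$ has long memory, then $\Delta_L(T)\to0$ for every graph and input. Moreover, there are depths $T_k\to\infty$, depending only on $\ell$, such that for every graph and input,*
$$\sum_{k\ge1}\Delta_L(T_k)\le4C.$$

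*(b) For $0<\beta<1$, we have $\mathfrak D_L(\beta)\le2C\Lambda(\beta)$, where*
$$\Lambda(\beta)=\Gamma(1-\beta)\int_0^\infty E_\beta(-x)^2\,dx .$$
*The function $\Lambda$ is strictly increasing, with $\Lambda(0+)=1$ and $\Lambda(\beta)\le1/(1-\beta)$.*

**Remark 1.** By (b), the depths at which some attack exceeds its allowance by more than $\gamma$ have logarithmic measure at most $2C\Lambda(\beta)/\gamma$. No assumption on graph size, degrees or spectral gap is needed.

**Remark 2.** This robustness does not require oversmoothing. Suppose that $I-P$ has no eigenvalue in $(a,b)$ with $a\ll b$, as for a graph with well-separated communities. For fixed $\beta<1$, Appendix C shows that $\Phi$ is small for all inputs when $1/b\ll\tau(T)\ll1/a$. In this window, the modes that encode the communities are almost undamped.

### 4.3 Vulnerability under Short Memory

The converse uses the following assumption.

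**(D)** The dimension is $d\ge2$, the set $\Omega$ has nonempty interior, and $\sigma(x,y)=x^\top My$ with $M\ne0$.

**Theorem 3.** *Assume (D), and let $\ell$ have short memory. For every $L>0$, there are a weighted graph, an input, and an attack that changes only the feature of one node, such that*
$$\lim_{T\to\infty}\|\tilde X(T)-X(T)\|>L\varepsilon .$$

Theorems 2(a) and 3 together give the dichotomy.

**Corollary 1.** *Under (D), the following are equivalent.*

1. *The kernel has long memory.*
2. *For some $L$, we have $\Delta_L(T)\to0$ for every graph and input.*
3. *For some $L$ and some depths $T_k\to\infty$, the sum $\sum_k\Delta_L(T_k)$ is bounded uniformly over graphs and inputs.*

**Remark 3.** Theorem 3 holds however weak the attention is. Under short memory, two weakly coupled communities of equal volume merge at a geodesic midpoint of a connection determined by $M$. Repeated merging carries a perturbation by parallel transport. We show that this transport is unbounded unless $M=0$.

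### 4.4 Influence of β

**Theorem 4.** *Assume (D) and fix $L\ge1+C$. There are $c>0$ and $\beta_0<1$, depending on $M$, $\Omega$ and $L$, such that*
$$\frac{c}{1-\beta}\le\mathfrak D_L(\beta)\le\frac{2C}{1-\beta}\qquad(\beta_0\le\beta<1).$$
*Furthermore, $\mathfrak D_L(1)=\infty$.*

**Remark 4.** The lower bound comes from actual attacks. The strict monotonicity in Theorem 2(b) concerns the upper bound, and we do not claim that $\mathfrak D_L$ itself is monotone.

## 5 An Explicit Attack

The damage in Theorem 3 is large relative to the budget, but may be small in absolute terms. We now give an example in which it is of order one.

Take $\Omega=[-1,1]^2$ and dot-product attention with $M=\operatorname{diag}(4,400)$. Dividing the features by 3 and multiplying $M$ by 9 restores the normalization of Section 3.2.

The unweighted graph $\mathcal G_n$ consists of four disjoint $n$-cliques and a hub adjacent to all their nodes. Every node has a self-loop. Each clique receives one of the four features $(\pm1,\pm1)$, and the hub receives $(0,0)$. The attack moves the hub's feature to $(b,0)$, where $0<b\le1$. Its budgets are $\eta=0$ and $\varepsilon=b\,\pi_{\rm hub}\le b/n$.

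**Theorem 5.** *For this attack, the following hold.*

*(a) For every short-memory kernel, every $b$ and all sufficiently large $n$, the damage is at least $1/2$ at all sufficiently large depths.*

*(b) For every long-memory kernel, the damage tends to $\varepsilon$ as $T\to\infty$.*

*(c) There are absolute constants $c_0,n_0>0$ with the following property. For every kernel, $b=1$ and $n\ge n_0$, the damage is at least $c_0\tau(T)/n$ whenever $\tau(T)\le c_0n$.*

**Remark 5.** At $\tau(T)=c_0n$, part (c) gives damage $c_0^2$ from a budget of at most $1/n$. The exceptional depths in Remark 1 therefore cannot be removed. Long memory limits how long the excess damage lasts.

## 6 Conclusion

For bounded features and Lipschitz scores, long memory makes the excess damage of every attack transient, with bounds that are uniform over graphs. Under (D), no short-memory kernel has this property, and the total excess damage diverges like $1/(1-\beta)$ as the FDE approaches the ODE.

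These results concern continuous-time attention diffusion with fixed weights. They do not cover poisoning of the training process, discretization, or other FROND architectures. The constant $C$ is doubly exponential in $\kappa$ and would need to be reduced for numerical certification.

---

# Supplementary Material

The appendices are arranged as follows.

1. Appendix A collects facts about kernels.
2. Appendices B and C prove the upper bounds.
3. Appendices D and E prove the converse and its quantitative form.
4. Appendix F analyzes the explicit attack.

## A Review of Volterra Kernels

For $\mu>0$, let $r_\mu$ solve $r_\mu+\mu\ell*r_\mu=\mu\ell$. The resolvent of a locally integrable, completely monotone kernel is nonnegative and integrable (Gripenberg et al. 1990, Chapter 5, Theorem 3.1). Its Laplace transform is $\mu\hat\ell/(1+\mu\hat\ell)$, so $\int_0^\infty r_\mu=1$. Hence $s_\mu(t)=\int_t^\infty r_\mu$ decreases from 1 to 0. Laplace transforms also give
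$$s_\mu+\mu\,\ell*s_\mu=1,\qquad s_\mu=s_{\mu'}+(1-\mu/\mu')\,r_{\mu'}*s_\mu .\tag{7}$$
In particular, $s_\mu\ge s_{\mu'}$ when $\mu\le\mu'$.

Write $r=r_1$ and $s=s_1$. For continuous $u$ and $w$,
$$u=u_0+\ell*(w-u)\quad\Longleftrightarrow\quad u=su_0+r*w .\tag{8}$$
The last expression is a convex combination of $u_0$ and past values of $w$.

Thus (3) is the fixed-point equation $X=sX_0+r*\mathcal A(X)$. Its right side preserves continuous paths with features in $\Omega$. It is a contraction in the norm $\sup_te^{-\omega t}\max_i|x_i(t)|$ for large $\omega$, because $\mathcal A$ is Lipschitz and $\hat r(\omega)\to0$. This gives existence, uniqueness, and continuous dependence on data and sources over bounded time intervals.

**Lemma 1 (comparison).** *Let $Q$ be a nonnegative matrix. If continuous functions satisfy $u\le f+r*Qu$ and $v\ge f+r*Qv$ entrywise, then $u\le v$.*

*Proof.* We have $(u-v)_+\le r*Q(u-v)_+$. On a bounded interval, the operator on the right has norm less than one in the weighted norm for large $\omega$. ∎

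By (8) and Lemma 1, the linear operators $\mathcal S$ and $\mathcal R$ preserve nonnegativity. Since $\pi^\top P=\pi^\top$, equation (4) gives
$$\pi^\top(\mathcal Sv+\mathcal Rg)=\pi^\top v+\ell*\pi^\top g .\tag{9}$$

At order $\beta$, we have $s_\mu(t)=E_\beta(-\mu t^\beta)$, where $E_\beta(z)=\sum_{j\ge0}z^j/\Gamma(1+j\beta)$. For $0<\beta<1$, we use two published facts:
$$0\le E_\beta(-x)\le\frac1{1+x}\quad(x\ge0),\tag{10}$$
$$\int_0^\infty x^{z-1}E_\beta(-x)\,dx=\frac{\Gamma(z)\Gamma(1-z)}{\Gamma(1-\beta z)}\quad(0<\operatorname{Re}z<1).\tag{11}$$
The first follows from Simon (2014, Theorem 4). For the second, see Gorenflo et al. (2014).

## B Proof of Theorem 1

Put $K=e^\kappa-1$, $\lambda=8K$ and
$$h(z)=\frac{e^{\lambda|z|^2}-1}{\lambda}.$$
This function is convex. On the unit ball it is $2e^\lambda$-Lipschitz and satisfies $0\le h(z)\le e^\lambda|z|^2$.

**Lemma 2.** *Let $X$ and $Y$ be any feature arrays in $\Omega$, and put $u_i=(\mathcal A(X)-PY)_i$. Then*
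$$|(\mathcal A(X)-PX)_i|\le KV_i(X),\tag{12}$$
$$h(u_i)\le\sum_jP_{ij}h(x_j-y_j)-\tfrac18e^{-\kappa}V_i(X)+4e^{3\kappa+\lambda}V_i(Y).\tag{13}$$

*Proof.* Fix $i$ and put $\xi_j=\sigma(x_i,x_j)$. Define probability vectors $p^\theta_j\propto P_{ij}e^{\theta\xi_j}$ for $0\le\theta\le1$. Then $p=p^0$ is row $i$ of $P$, and $a=p^1$ is row $i$ of $A(X)$. Let $\mathbb E_q$ and $\operatorname{Var}_q$ denote mean and total variance under $q$.

The scores $\xi_j$ differ by at most $\kappa$, so $p^\theta\le e^{\kappa|\theta-\theta'|}p^{\theta'}$. We also have
$$\operatorname{Var}_qX=\min_c\mathbb E_q|x-c|^2=\tfrac12\sum_{j,k}q_jq_k|x_j-x_k|^2 .$$
These formulas imply
$$\operatorname{Var}_{p^\theta}\le e^{\kappa|\theta-\theta'|}\operatorname{Var}_{p^{\theta'}},\qquad\operatorname{Var}_q\xi\le\kappa^2\operatorname{Var}_qX .$$

The derivative of $\mathbb E_{p^\theta}Y$ in $\theta$ is the covariance of $\xi$ and $Y$. Cauchy–Schwarz and integration give
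$$|\mathbb E_aY-\mathbb E_pY|\le K\sqrt{\operatorname{Var}_qX\,\operatorname{Var}_qY}\qquad(q=p\text{ or }q=a).\tag{14}$$
Taking $Y=X$ and $q=p$ proves (12). Similarly,
$$\operatorname{KL}(a\|p)=\int_0^1\theta\operatorname{Var}_{p^\theta}\xi\,d\theta\le(e^\kappa-1-\kappa)\operatorname{Var}_aX\le\frac\lambda8\operatorname{Var}_aX .$$

Put $Z=X-Y$. Both $u_i$ and $\mathbb E_aZ$ lie in the unit ball, and their difference is $\mathbb E_aY-\mathbb E_pY$. By (14),
$$|u_i|^2\le|\mathbb E_aZ|^2+2|\mathbb E_aY-\mathbb E_pY|\le|\mathbb E_aZ|^2+\tfrac14\operatorname{Var}_aX+4K^2\operatorname{Var}_aY .$$
The Gibbs variational inequality gives
$$\log\mathbb E_pe^{\lambda|z|^2}\ge\lambda|\mathbb E_aZ|^2+\lambda\operatorname{Var}_aZ-\operatorname{KL}(a\|p).$$
Since $\operatorname{Var}_aZ\ge\frac12\operatorname{Var}_aX-\operatorname{Var}_aY$, these estimates combine to give
$$\begin{aligned}|u_i|^2-\frac1\lambda\log\mathbb E_pe^{\lambda|z|^2}&\le-\tfrac18\operatorname{Var}_aX+(1+4K^2)\operatorname{Var}_aY\\&\le-\tfrac18e^{-\kappa}V_i(X)+4e^{3\kappa}V_i(Y).\end{aligned}$$
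The two quantities compared on the left lie in $[0,1]$. On this interval, the derivative of $t\mapsto(e^{\lambda t}-1)/\lambda$ lies in $[1,e^\lambda]$. The mean value theorem now gives (13). ∎

**Topology term.** Let $\mathcal A(\tilde X)$ denote attention on the clean graph, applied to the attacked features of the original nodes. Put $\xi_j=\sigma(\tilde x_i,\tilde x_j)$. The attention output at $i$ on the attacked graph is $\mathcal A(\tilde X)_i+f_i$, where
$$f_i=\frac{\sum_j(\tilde P_{ij}-P_{ij})e^{\xi_j}\big(\tilde x_j-\mathcal A(\tilde X)_i\big)}{\sum_j\tilde P_{ij}e^{\xi_j}},\qquad |f_i|\le e^\kappa\eta_i .$$
By (8), the difference $Z=\tilde X-Y$ on $\mathcal V$ satisfies
$$Z=sZ(0)+r*\big(\mathcal A(\tilde X)-PY+f\big).\tag{15}$$
Each row of the bracket is a difference of two points of $\Omega$, with or without $f$.

**Energy estimate.** Apply $h$ to each row of (15). Jensen's inequality and (13) give $h(Z)\le s\,h(Z(0))+r*(Ph(Z)+g)$, where
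$$g=-\tfrac18e^{-\kappa}V(\tilde X)+4e^{3\kappa+\lambda}V(Y)+2e^{\kappa+\lambda}\boldsymbol\eta .$$
Lemma 1 yields $0\le h(Z)\le e^\lambda\mathcal S\boldsymbol\varepsilon^2+\mathcal Rg$. Rearranging,
$$\mathcal RV(\tilde X)\le32e^{4\kappa+\lambda}\big[\mathcal S\boldsymbol\varepsilon^2+\mathcal R(\boldsymbol\eta+V(Y))\big].\tag{16}$$

**Output estimate.** By (12), the row norms of the bracket in (15) are at most $P|Z|+KV(\tilde X)+e^\kappa\boldsymbol\eta$. A second application of Lemma 1 gives
$$|Z|\le\mathcal S\boldsymbol\varepsilon+K\mathcal RV(\tilde X)+e^\kappa\mathcal R\boldsymbol\eta .$$
Inserting (16) proves (5).

Now average (5) using (9). For the empty attack, this gives
$$\|X(T)-Y(T)\|\le C\Phi(T).\tag{17}$$
The triangle inequality proves (6). The bound on $\Delta_L$ follows because $\varepsilon_i\le1$. ∎

## C Proof of Theorem 2

The matrix $I-P$ is self-adjoint in $L^2(\pi)$, with eigenvalues $\mu\in[0,2]$. Let $X_\mu$ be the corresponding components of $X_0$. Then $Y(t)=\sum_\mu s_\mu(t)X_\mu$, with $s_0=1$. Writing $\|\cdot\|_2$ for the $L^2(\pi)$ norm, we have $\sum_i\pi_iV_i(Y)=\|Y\|_2^2-\|PY\|_2^2$. Therefore
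$$\Phi=\sum_{\mu>0}w_\mu\phi_\mu,\qquad w_\mu=(2-\mu)\|X_\mu\|_2^2,\qquad\phi_\mu=\mu\,\ell*s_\mu^2 .$$
The weights satisfy $\sum_{\mu>0}w_\mu\le2\operatorname{Var}_\pi X_0\le1$. Since $\Delta_L\le2C\Phi$, it suffices to estimate a single $\phi_\mu$.

**General kernels.** By (7), $\phi_\mu(T)\le\min\{1,\mu\tau(T)\}$. Splitting the convolution at a time $a<T$ gives
$$\phi_\mu(T)\le2a\,\ell(T-a)+s_\mu(a).$$
Suppose that $\ell_\infty=0$. Let $T\to\infty$ and then $a\to\infty$. Since $s_\mu$ decreases in $\mu$, we get $\phi_\mu(T)\to0$ uniformly on compact subsets of $(0,2]$. In particular, $\Phi(T)\to0$ on every graph.

Put $\mu_0=2$. Recursively choose $T_k\ge k$ such that $\phi_\mu(T_k)\le2^{-k}$ for $\mu\in[\mu_{k-1},2]$. Then choose $\mu_k\in(0,\mu_{k-1})$ with $\mu_k\tau(T_k)\le2^{-k}$.

For a given $\mu$, the bound $\phi_\mu(T_k)\le2^{-k}$ can fail only if $\mu_k<\mu<\mu_{k-1}$. This happens for at most one $k$. Hence $\sum_k\phi_\mu(T_k)\le2$, which proves (a).

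**Caputo kernels.** Here
$$\phi_\mu(T)=\frac{\mu T^\beta}{\Gamma(\beta)}\int_0^1(1-u)^{\beta-1}E_\beta(-\mu T^\beta u^\beta)^2\,du .$$
This is a function of $\mu\tau(T)$ alone. By the preceding estimates, it vanishes at zero and at infinity. Together with $1-s_\mu(T)\le\mu\tau(T)$, this justifies Remark 2.

Since $d\log\tau=\beta\,dT/T$, Tonelli's theorem gives
$$\int_0^\infty\phi_\mu\,d\log\tau=\frac1{\Gamma(\beta)}\int_0^1(1-u)^{\beta-1}u^{-\beta}\,du\int_0^\infty E_\beta(-x)^2\,dx=\Lambda(\beta).$$
The value does not depend on $\mu$, which proves the bound on $\mathfrak D_L$. By (10), $\Lambda(\beta)\le\Gamma(1-\beta)\le1/(1-\beta)$.

**Monotonicity.** Apply the Mellin–Plancherel identity to (11) on the line $z=\frac12+iy$:
$$\Lambda(\beta)=\frac\pi2\int_{\mathbb R}\frac{\Gamma(1-\beta)}{|\Gamma(1-\beta z)|^2}\,\frac{dy}{\cosh^2\pi y}.$$
Because $z+\bar z=1$, Euler's product for the gamma function gives
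$$\frac{\Gamma(1-\beta)}{|\Gamma(1-\beta z)|^2}=\prod_{n\ge1}\frac{|n-\beta z|^2}{n(n-\beta)}=\prod_{n\ge1}\Big(1+\frac{\beta^2(\frac14+y^2)}{n(n-\beta)}\Big).$$
Every factor is strictly increasing in $\beta$. Finally, dominated convergence gives $\Lambda(0+)=\frac\pi2\int_{\mathbb R}\cosh^{-2}(\pi y)\,dy=1$. ∎

## D Proof of Theorem 3

### D.1 Consensus and Trapping

Define $\operatorname{diam}X=\max_{i,j}|x_i-x_j|$ and
$$g(X)=\sum_i\pi_i(\mathcal A(X)-PX)_i .$$
By (12), $|g(X)|\le K(\operatorname{diam}X)^2$. Averaging (3) gives $\bar x=\bar x(0)+\ell*g(X)$.

**Lemma 3.** *Suppose all weights $W_{ij}$ are positive, and put $c=e^{-\kappa}\min_{i,j}P_{ij}$. Let $X$ have features in $\Omega$ and solve $X=X_0+\ell*(\mathcal A(X)-X+f)$, where $|f_i|\le\delta$. Then*
$$\operatorname{diam}X(t)\le s_c(t)+2\delta/c .$$
*If $f=0$ and $\ell$ has short memory, all features converge to*
$$x_\infty=\bar x(0)+\ell_\infty\int_0^\infty g(X(t))\,dt .\tag{18}$$

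*Proof.* Every attention weight is at least $c$, so $\operatorname{diam}\mathcal A(X)\le(1-c)\operatorname{diam}X$. By (8),
$$\operatorname{diam}X\le s+r*\big((1-c)\operatorname{diam}X+2\delta\big).$$
By (7), $s_c+2\delta/c$ is a supersolution. Lemma 1 gives the first claim.

Under short memory, (7) implies $\mu\ell_\infty\int_0^\infty s_\mu\le1$ for every $\mu>0$. Hence $g(X)$ is integrable when $f=0$. In $\ell*g(X)$, the contribution of times up to a fixed $a$ tends to $\ell_\infty\int_0^ag(X)$. The remainder is at most $Ks_c(a)\,\ell*s_c\le Ks_c(a)/c$. Letting $a\to\infty$ proves (18). ∎

For the rest of this appendix, $\ell$ has short memory.

**Lemma 4.** *For every $\rho>0$ there is $J=J(\ell,\rho)$ with the following property. On any graph, if all features of a solution of (3) lie in a closed convex set $U$ throughout a time interval of length $J$, then they stay within distance $\rho$ of $U$ afterwards.*

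*Proof.* Let $t_1$ be the end of the interval, and put $e(t)=\max_i\operatorname{dist}(x_i(t_1+t),U)$. Distances to $U$ never exceed one. In (8) at time $t_1+t$, the input and the times before the interval have total weight $f(t)=s(J+t)$. Convexity therefore gives $e\le f+r*e$.

The function $f+\ell*f$ solves the corresponding equality. By Lemma 1,
$$e\le f+\ell*f\le(1+\tau(1))\,s(J)+\ell(1)\int_J^\infty s .$$
The right side tends to zero as $J\to\infty$. ∎

We will also use the slow time $\theta=\delta\ell_\infty t$. For uniformly bounded functions $\varphi$, possibly depending on $\delta$,
$$\delta\,(\ell*\varphi)(t)=\int_0^\theta\varphi\big(\theta'/(\delta\ell_\infty)\big)\,d\theta'+o(1)\qquad(\delta\to0),\tag{19}$$
uniformly for bounded $\theta$. Indeed, the error is at most $\|\varphi\|_\infty\,\delta\int_0^t(\ell-\ell_\infty)$, and $\ell-\ell_\infty$ tends to zero.

### D.2 Merging Two Communities

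Put $F(x,y)=e^{x^\top M(y-x)}(y-x)$ and consider
$$\dot x=F(x,y),\qquad\dot y=F(y,x).\tag{20}$$
The two points approach each other exponentially fast along their initial segment. Denote their common limit by $m(x(0),y(0))$.

On a line $o+ue$, define
$$c_1=o^\top Me,\qquad c_2=e^\top Me,\qquad\psi(u)=\int_0^u\exp(2c_1t+c_2t^2)\,dt.\tag{21}$$
If $x=o+ue$ and $y=o+ve$ solve (20), then
$$\frac d{dt}\psi(u)=\exp\big(c_1(u+v)+c_2uv\big)(v-u)=-\frac d{dt}\psi(v).$$
Taking $o=x$ and $e=y-x$, we obtain $m(x,y)=x+u_*e$, where $\psi(u_*)=\psi(1)/2$. Thus $m$ is smooth, and expanding this equation gives
$$m(x,y)=x+\tfrac12e+\tfrac14(x^\top Me)e+O(|e|^3).\tag{22}$$

**Lemma 5.** *Let $\mathcal G$ have all weights positive, and let an input have limit $x_\infty$. Add a node $*$ with feature $y_0\in\Omega$ and weights*
$$W_{i*}=\delta D_i,\qquad W_{**}=\sum_iD_i,$$
*where $D_i$ are the old degrees. This halves each old $\pi_i$. As $\delta\to0$, the limit on the enlarged graph tends to $m(x_\infty,y_0)$.*

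*Proof.* The new degrees are $(1+\delta)D_i$ and $(1+\delta)\sum_iD_i$, which proves the claim about $\pi$.

Let $X^\delta$ be the features of the old nodes, $\bar x$ their mean under the old $\pi$, and $y$ the feature of the new node. Constants below may depend on $\mathcal G$. The old nodes solve their original equation with a source of size $O(\delta)$. Hence $X^\delta$ converges to the original solution $X$ on bounded intervals, and Lemma 3 gives $\operatorname{diam}X^\delta\le s_c+O(\delta)$.

Expanding the softmax weights in $\delta$ gives
$$\begin{aligned}\bar x&=\bar x(0)+\ell*\big[g(X^\delta)+\delta F(\bar x,y)+O(\delta s_c+\delta^2)\big],\\ y&=y_0+\ell*\big[\delta F(y,\bar x)+O(\delta s_c+\delta^2)\big].\end{aligned}$$
For bounded slow time, the error terms contribute $O(\delta+\delta^2\tau(t))=o(1)$.

Next, $|g(X^\delta)|\le2Ks_c^2+O(\delta^2)$. The splitting used to prove (18) therefore shows that $\bar x(0)+\ell*g(X^\delta)$ is uniformly bounded for bounded $\theta$, and tends to $x_\infty$ locally uniformly for $\theta>0$. By (19) and Grönwall's inequality, $(\bar x,y)$ converges locally uniformly for $\theta>0$ to the solution of (20) starting at $(x_\infty,y_0)$.

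Fix $\rho>0$. For a large fixed $\theta$ and all small $\delta$, every feature lies within $\rho$ of $m(x_\infty,y_0)$ throughout the slow interval $[\theta,\theta+1]$. Its length in the original time tends to infinity. By Lemma 4, the limit lies within $2\rho$ of $m(x_\infty,y_0)$. ∎

### D.3 Unbounded Parallel Transport

Suppose that Theorem 3 fails for some $L$. Start with a single node with a self-loop and feature $x$. Add nodes with features $y_1,\dots,y_k$ as in Lemma 5, using parameters $\delta_1,\dots,\delta_k$. The first node then has $\pi$-weight $2^{-k}$, so the limit on this graph is $L2^{-k}$-Lipschitz in $x$.

Let $\delta_k\to0$, then $\delta_{k-1}\to0$, and so on. By Lemma 5, the map
$$x\longmapsto m\big(\cdots m(m(x,y_1),y_2)\cdots,y_k\big)\tag{23}$$
is $L2^{-k}$-Lipschitz on $\Omega$, for all $k$ and all $y_1,\dots,y_k\in\Omega$.

**From merging to transport.** On the interior of $\Omega$, consider the torsion-free connection with Christoffel form
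$$B_x(v,w)=(x^\top Mv)\,w+(x^\top Mw)\,v .$$
The remainder in (22) is smooth, so differentiation gives
$$2\,\partial_xm(x,y)=I-\tfrac12B_x(y-x,\cdot)+O(|y-x|^2).$$

Let $\gamma:[0,1]\to\operatorname{int}\Omega$ be piecewise smooth, and put $b_j=\gamma(j/k)-\gamma((j-1)/k)$. Define
$$x_0=\gamma(0),\qquad y_j=x_{j-1}+2b_j,\qquad x_j=m(x_{j-1},y_j).$$
By (22), $x_j=\gamma(j/k)+O(1/k)$, so all $y_j$ lie in $\Omega$ for large $k$. With these $y_j$ held fixed, $2^k$ times the derivative of (23) at $x_0$ is the ordered product of the matrices
$$I-B_{x_{j-1}}(b_j,\cdot)+O(k^{-2}).$$
This is an Euler scheme for the parallel transport equation $\dot v=-B_\gamma(\dot\gamma,v)$. Letting $k\to\infty$, we conclude that parallel transport along every path has Euclidean operator norm at most $L$.

**From bounded transport to constant curvature.** The holonomy group at a point is now a bounded group of matrices. Its closure is a compact group and therefore preserves an inner product. Transporting this inner product gives a parallel Riemannian metric $\mathsf g$, whose Levi-Civita connection is $B$.

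The geodesic equation is $\ddot\gamma=-2(\gamma^\top M\dot\gamma)\dot\gamma$, so all geodesics run along straight lines. Beltrami's theorem states that a Riemannian metric with this property, on a connected open subset of $\mathbb R^d$ with $d\ge2$, has constant sectional curvature (Eisenhart 1926, §40). Call this curvature $c_*$.

**The contradiction.** The curvature tensor is
$$R(u,v)w=(\partial_uB)(v,w)-(\partial_vB)(u,w)+B(u,B(v,w))-B(v,B(u,w)).$$
Substitution shows that, modulo multiples of $v$,
$$R(u,v)v\equiv\big[(x^\top Mv)^2-v^\top Mv\big]u .$$
Constant curvature gives $R(u,v)v\equiv c_*\mathsf g(v,v)u$. Since $d\ge2$, the bracket equals $c_*\mathsf g_x(v,v)$. It is therefore constant along each geodesic when $v$ is the velocity.

Fix $o\in\operatorname{int}\Omega$ and a nonzero $e\in\mathbb R^d$. In the notation (21), the line $o+ue$ traversed with $\dot u=1/\psi'(u)$ is a geodesic. Hence
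$$\big[(c_1+c_2u)^2-c_2\big]\exp(-4c_1u-2c_2u^2)$$
is constant near $u=0$, and thus everywhere by analyticity. If $(c_1,c_2)\ne(0,0)$, it is a nonzero polynomial times a nonconstant exponential, which cannot be constant.

So $o^\top Me=0$ for every interior point $o$ and every $e$. This forces $M=0$, contradicting (D). ∎

## E Proof of Theorem 4

The upper bound is Theorem 2(b). For the lower bound, fix the graph, input and attack given by Appendix D for $\ell\equiv1$ and the allowance $L$. All weights of this graph are positive, and the two ODE limits satisfy $|\tilde x_\infty-x_\infty|>L\varepsilon$. This already gives $\mathfrak D_L(1)=\infty$.

Let $X^\beta$ be the clean solution at order $\beta$, and put $g_\beta=g(X^\beta)$. Lemma 3 and (10) give
$$|g_\beta(t)|\le C'(1+t)^{-3/2}\qquad(3/4\le\beta\le1),$$
with $C'$ independent of $\beta$. As $\beta\uparrow1$, the kernels tend to 1 in $L^1$ on bounded intervals. Grönwall's inequality then gives $g_\beta\to g_1$ pointwise.

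Fix $\theta>0$ and set $T=e^{\theta/(1-\beta)}$. We have
$$\bar x^\beta(T)=\bar x(0)+\frac1{\Gamma(\beta)}\int_0^T(T-t)^{\beta-1}g_\beta(t)\,dt .$$
The part with $t\ge T/2$ is $O(T^{\beta-3/2})$ and tends to zero. For $t\le T/2$, the factor $(T-t)^{\beta-1}$ tends uniformly to $e^{-\theta}$. By dominated convergence and (18),
$$\bar x^\beta(T)\longrightarrow(1-e^{-\theta})\,\bar x(0)+e^{-\theta}x_\infty .$$

The same holds for the attacked solution. The damage is at least the distance between the two means, and the initial means differ by at most $\varepsilon$. Hence
$$\liminf_{\beta\uparrow1}\Delta_L\big(e^{\theta/(1-\beta)}\big)\ge e^{-\theta}|\tilde x_\infty-x_\infty|-(1-e^{-\theta})\varepsilon-L\varepsilon .$$
The right side is positive for all small $\theta$. Since $\Delta_L\ge0$ and $d\log\tau=\beta\,d\theta/(1-\beta)$, Fatou's lemma gives $\liminf_{\beta\uparrow1}(1-\beta)\mathfrak D_L(\beta)>0$. ∎

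## F Proof of Theorem 5

By symmetry and uniqueness, the attacked solution has the right cliques at $(p_n,\pm v_n)$, the left cliques at $(q_n,\pm w_n)$, and the hub at $(z_n,0)$. The attention weights that right and left nodes give to the hub are
$$\rho_n=\big(1+ne^{4p_n(p_n-z_n)+400v_n^2}\big)^{-1},\qquad\rho_n'=\big(1+ne^{4q_n(q_n-z_n)+400w_n^2}\big)^{-1}.$$
Both are at most $e/n$, because $-1\le4x(x-z)\le8$ on $[-1,1]^2$. The equations are
$$\begin{aligned}p_n&=1+\ell*[\rho_n(z_n-p_n)],&v_n&=1-\ell*[\rho_nv_n],\\q_n&=-1+\ell*[\rho_n'(z_n-q_n)],&w_n&=1-\ell*[\rho_n'w_n],\end{aligned}\tag{24}$$
and
$$z_n=sb+r*\big[H(z_n,p_n,q_n)+O(1/n)\big],\qquad H(z,p,q)=\frac{pe^{4zp}+qe^{4zq}}{e^{4zp}+e^{4zq}}.\tag{25}$$
The error term comes from the hub's self-loop and has an absolute constant. We will use the estimate
$$z\ge\tfrac12,\ \ p\ge0.89,\ \ q\le-0.89\quad\Longrightarrow\quad H\ge0.89-\frac2{1+e^{3.56}}>0.83 .\tag{26}$$
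The clean solution is the case $b=0$. By symmetry, its hub and its mean stay at the origin.

### F.1 Short Memory

It suffices to show that every sequence $n\to\infty$ has a subsequence along which (a) eventually holds.

**Slow limit.** Use the slow time $\theta=\ell_\infty t/n$. By (19), (24) and compactness, we may assume that $(p_n,q_n,v_n,w_n)$ converges locally uniformly to Lipschitz functions $(p,q,v,w)$. We may also assume that $n\rho_n$, $n\rho_nz_n$, $n\rho_n'$ and $n\rho_n'z_n$ converge weak-\*. Write their limits as $a$, $a\zeta$, $a'$ and $a'\zeta'$, where $|\zeta|,|\zeta'|\le1$. Almost everywhere,
$$\dot p=a(\zeta-p),\qquad\dot v=-av,\qquad\dot q=a'(\zeta'-q),\qquad\dot w=-a'w,$$
$$a\ge e^{-8-400v^2},\qquad a'\le e^{1-400w^2}.\tag{27}$$
The functions $v$ and $w$ are positive and nonincreasing. The ratios $(1+p)/v$ and $(1-q)/w$ are nondecreasing, so
$$p\ge2v-1,\qquad q\le1-2w.\tag{28}$$

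Put $\bar H(p,q)=\max_{|z|\le1}H(z,p,q)$. Since $r$ is a fixed probability density, (25) gives
$$z_n\le\bar H(p,q)+o(1)\quad\text{locally uniformly for }\theta>0.\tag{29}$$
In particular, $\zeta\le\bar H(p,q)$ almost everywhere.

Let $\theta_1$ be the first time at which $\min(v,w)=0.95$. It is finite by (27). By (28), $p\ge0.9$ and $q\le-0.9$ on $[0,\theta_1]$.

**The hub moves right.** Let $z^0$ solve $z^0=sb+r*\tanh(4z^0)$. Since $\tanh4z>z$ on $(0,0.9]$, the fixed-point construction keeps $z^0$ in $[\min(b,0.9),1]$. Its lower limit $z_*$ satisfies $z_*\ge\tanh4z_*$, so $z_*>0.9$. Fix $t_0$ such that $s(t_0)\le0.05$ and $z^0\ge0.9$ on $[t_0,\infty)$.

On $[0,2t_0]$, we have $(p_n,q_n)\to(1,-1)$ and hence $z_n\to z^0$ uniformly. Take $n$ large. Suppose that the first time after $t_0$ with $z_n=1/2$ occurs no later than slow time $\theta_1$. This time exceeds $2t_0$, so (25) and (26) give
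$$z_n\ge0.95\cdot0.8-0.05>\tfrac12$$
there, a contradiction. Thus $z_n\ge1/2$ from time $t_0$ until slow time $\theta_1$.

**The right cliques contract first.** On $[0,\theta_1]$, the last conclusion improves (27) to
$$a\ge e^{-2-400v^2},\qquad a'\le e^{-4-400w^2}.$$
Put $\Psi(x)=\int_x^1e^{400y^2}\,dy/y$. Then $\frac d{d\theta}\Psi(v)\ge e^{-2}$ and $\frac d{d\theta}\Psi(w)\le e^{-4}$ on this interval. Consequently,
$$v(\theta_1)=0.95,\qquad\Psi(w(\theta_1))\le\tfrac12\Psi(0.95).$$

Integration over $[0.99,1]$ shows that $\Psi(0.95)>e^{387}$. By (27), $\frac d{d\theta}\Psi(w)\le e$ at all times. Therefore $w\ge0.95$ and $q\le-0.9$ throughout $[\theta_1,\theta_1+e^{385}]$.

**All nodes move left.** On that interval, $v\le0.95$, so $a\ge e^{-369}$. In $H$, the weight of $q$ is always at least $1/(1+e^8)>e^{-9}$. Whenever $p\ge-0.7$, we therefore have
$$\dot p\le a\big(\bar H(p,q)-p\big)\le-0.2\,e^{-378}<-e^{-380}.$$
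It follows that $p,q\le-0.7$ on $[\theta_1+e^{381},\theta_1+e^{385}]$.

By (29), all nodes have first coordinate at most $-0.6$ on this slow interval when $n$ is large. Its length in the original time tends to infinity. By Lemma 4, all first coordinates remain at most $-1/2$ afterwards. The clean mean is zero, so the damage is at least $1/2$. This proves (a).

### F.2 Long Memory

Apply (17) separately to the clean and the attacked input. Since $\Phi\to0$, each solution approaches its own linear diffusion. The graph is connected, so each linear diffusion converges to its initial mean. These means differ by exactly $\varepsilon$, which proves (b).

### F.3 Intermediate Depths

Let $b=1$ and $\tau(T)\le c_0n$. By (24), up to time $T$ the four clique coordinates stay within $2ec_0$ of their initial values, in both the clean and the attacked solution. Take $c_0$ small and $n$ large.

The attacked hub starts at 1. If it first reached $1/2$ by time $T$, then (25) and (26) would give $z_n\ge0.8$ at that time. So it stays above $1/2$, and $n\rho_nv_n\ge e^{-402.5}$ in the attacked solution. In the clean solution, $z_n=0$ and $n\rho_nv_n\le e^{-403.5}$.

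By (24), the two values of $v_n(T)$ differ by at least $(e^{-402.5}-e^{-403.5})\,\tau(T)/n$. The right cliques have total $\pi$-weight at least $1/4$. Decreasing $c_0$ proves (c). ∎
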